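# Minimax rates for sparse factor precision matrices under Gaussian measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a $p\times p$ precision matrix $\kappa I_p+\Lambda\Lambda^{\mathrm T}$ with spectral norm at most $c$, where $\Lambda$ has $k$ columns with at most $s$ nonzero entries each. Each of $n$ Gaussian vectors is measured $m$ times with error variance $\nu$, which may be unknown if $m\ge2$. We determine the minimax Frobenius rate, up to constants, jointly in $n,p,k,s,c,\nu/m$ and a bound on $\kappa$. We assume that $\max(2,k)\le s$, that $ks\le p^\zeta$ for some $\zeta<1/2$, and that $n\gg\{k+(\kappa\nu/m)^2\}s\log p$. The rate has three terms. One arises because many sparse factors can combine into a much denser eigenvector, and it can be proportional to $(s\log p/n)^{3/4}$. Measurement error leaves the rate unchanged if and only if $m\gtrsim\nu c$. For the class studied by Shi, Ghosal and Martin, with $s\ge2$, $ks\le p^\zeta$ and $\log p\asymp\log n$, we also find the optimal posterior contraction rate. Their factor $c^{5/2}$ under measurement error improves to $c^2$ with a different prior, and no further. Their factor $c^{1/2}$ without measurement error is unattainable and must be replaced by $c$.

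**Keywords and phrases:** factor model, measurement error, minimax lower bound, posterior contraction rate, sparsity.

## 1. Introduction

The large eigenvalues of a precision matrix correspond to directions in which the data hardly vary. These directions carry the strongest conditional dependence, and they are the first to be obscured by noise. We ask how accurately such a matrix can be estimated from

$$Y_{ij}=X_i+Z_{ij},\qquad X_i\overset{\text{iid}}\sim \mathsf N_p(0,\Omega^{-1}),\qquad Z_{ij}\overset{\text{iid}}\sim \mathsf N_p(0,\nu I_p),\tag{1.1}$$

where $i\le n$, $j\le m$, and the two samples are independent.

Byrd, Nghiem and McGee [2] gave a consistent procedure for sparse $\Omega$ when the error variance is known. Shi, Ghosal and Martin [11] allowed an unknown variance. They gave conditions under which posterior contraction rates survive measurement error, at the cost of a factor $\|\Omega\|_2^2$. Their one application with unbounded $\|\Omega\|_2$ is the sparse factor structure

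$$\Omega=\kappa I_p+\Lambda\Lambda^{\mathrm T},\qquad\Lambda\in\mathcal L,\tag{1.2}$$

where $\mathcal L$ is the set of $p\times k$ matrices with at most $s$ nonzero entries per column. With $\|\Omega\|_2\le c$, their Theorem 5.1 states the Frobenius rates

$$c^{1/2}\sqrt{ks\log n/n}\quad(\nu=0),\qquad c^{5/2}\sqrt{ks\log n/n}\quad(\nu>0).\tag{1.3}$$

No lower bound accompanies these rates.

The closest optimality results concern error-free data. Pati et al. [9] treated sparse factor covariance matrices, and Vu and Lei [14] treated sparse principal subspaces. Chandra, Müller and Sarkar [5] obtained a near-minimax posterior rate for low-rank plus diagonal precision matrices, with a lower bound from Fano's lemma. Cai, Ma and Wu [3] found the spectral-norm rate for spiked covariance matrices with jointly sparse eigenvectors. It is sharp in the spike size and is the sum of an eigenvector term and an eigenvalue term. Their precision matrices have eigenvalues below the bulk, whereas those in (1.2) have eigenvalues above it.

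Our main result is the minimax rate for (1.1)–(1.2) under the sparsity and sample-size assumptions of Section 2. The loadings need not be orthogonal or well conditioned. Two terms of the rate are analogues of those in [3]. For a single factor, the third is related to the $s\log p/n$ term of Ren et al. [10] for one entry of a sparse precision matrix. With many factors it can be polynomially larger than separate copies of that problem would give. The lower bound uses the mixture method of [1, 10] with a new construction, in which groups of factors share one coordinate. The upper bound shows that no other arrangement of the factors is harder.

Section 2 states the matching bounds, and Section 3 works out special cases. Section 4 returns to posterior distributions and to (1.3). Proofs are collected in the appendices.

## 2. The minimax rate

### 2.1. Lower bound

Put $\tau=\nu/m$. The averages $\bar Y_i=m^{-1}\sum_jY_{ij}$ have covariance matrix $\Gamma=\Omega^{-1}+\tau I_p$. For $c\ge8a>0$, let

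$$\mathcal F(a,c)=\{\Omega=\kappa I_p+\Lambda\Lambda^{\mathrm T}:\ \Lambda\in\mathcal L,\ 0<\kappa\le a,\ \|\Omega\|_2\le c\}.$$

All parameters may depend on $n$. Write $\delta=(s\log p/n)^{1/2}$.

**Assumptions.**

- (B1) $p\to\infty$, $s\ge2$, and $ks\le p^\zeta$ for a fixed $\zeta<1/2$.
- (B2) $k\le s$.
- (B3) $(\sqrt k+\tau a)\delta\to0$.

These assumptions place no upper limit on $c$. Define

$$g(x)=x(1+\tau x),\qquad h=\min\Big\{k,\ 1+\frac1{(1+\tau c)\delta}\Big\},$$

and

$$\rho_n=\sqrt k\,\min\Big\{c,\ \sqrt{g(a)g(c)}\,\delta+g(c)\sqrt{k/n}+(1+\tau a)\,g(c)\sqrt h\,\delta^2\Big\}.\tag{2.1}$$

**Theorem 2.1.** *Assume (B1)–(B3). There is $L_0>0$, depending only on $\zeta$, such that for all large $n$,*

$$\inf_{\widehat\Omega}\sup_{\Omega\in\mathcal F(a,c)}\mathsf P_{\Omega,\nu}\big(\|\widehat\Omega-\Omega\|_F\ge L_0\rho_n\big)\ge1/7.$$

*The infimum includes randomized estimators. The bound holds even if $\nu$ is known and $\kappa$ is known to equal $a$.*

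The first term in (2.1) is the cost of locating the column space of $\Lambda$. The second is the cost of estimating $\Omega$ on that space if it were known. The third is the error that the unknown column space causes in the large eigenvalues. In its proof, $h$ is the order of the number of factors that act together.

### 2.2. An estimator attaining the bound

Let $S=n^{-1}\sum_i\bar Y_i\bar Y_i^{\mathrm T}$. If $\nu$ is known, put $\hat\tau=\nu/m$. Otherwise suppose that $m\ge2$ and put

$$\hat\tau=\frac{\sum_{i,j}\|Y_{ij}-\bar Y_i\|^2}{np\,m(m-1)}.$$

A candidate $\theta=(\kappa,\Lambda,\tau)\in(0,\infty)\times\mathcal L\times[0,\infty)$ determines matrices $\Omega_\theta$ and $\Gamma_\theta$, and a standardized residual

$$G_\theta=\Gamma_\theta^{-1/2}S\,\Gamma_\theta^{-1/2}-I_p.$$

Write $G_\theta[A]=P_AG_\theta P_A$, where $P_A$ is the orthogonal projection onto the column space of $A$. Given a constant $M$, call $\theta$ *acceptable* if

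- (C1) $|\hat\tau-\tau|\le M\tau/\sqrt{np}$ and $|\operatorname{tr}G_\theta|\le M\sqrt{p/n}$;
- (C2) $\|G_\theta[\Lambda]\|_F\le Mk/\sqrt n$;
- (C3) $\|G_\theta[\Lambda,v]\|_2\le M\delta$ for every $s$-sparse vector $v$;
- (C4) $\|G_\theta[\Lambda,\Lambda']\|_F\le M\sqrt k\,\delta$ for every $\Lambda'\in\mathcal L$.

Choose an acceptable $\theta$ for which $\|\Omega_\theta\|_2$ is at most twice its infimum over acceptable candidates, and set $\widehat\Omega=\Omega_\theta$. If there is none, set $\widehat\Omega=I_p$. The conditions are semialgebraic, so the choice can be made measurably.

**Theorem 2.2.** *Assume (B1)–(B3), and that $\nu$ is known or $m\ge2$. For every $\alpha>0$ there are $M$ and $L$, depending only on $\alpha$, such that for all large $n$,*

$$\sup_{\Omega\in\mathcal F(a,c)}\mathsf P_{\Omega,\nu}\big(\|\widehat\Omega-\Omega\|_F>L\rho_n\big)\le\alpha.$$

Thus $\rho_n$ is the minimax rate in probability, with no logarithmic gap. The estimator uses $k$ and $s$, but not $a$ or $c$. Like the support estimator in [3], it searches exhaustively for a candidate that the data do not contradict. We make no claim of computational efficiency.

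## 3. Examples

Assumptions (B1)–(B3) are in force throughout this section.

### 3.1. No measurement error

For $a=1$ and $\nu=0$,

$$\rho_n\asymp\sqrt{\frac{cks\log p}n}+\frac{ck}{\sqrt n}+c\min\Big\{\frac{ks\log p}n,\ \sqrt k\Big(\frac{s\log p}n\Big)^{3/4}\Big\}.\tag{3.1}$$

The last term matters only when $s\log p\gtrsim\sqrt n$, which under (B1) requires $p\gg n$. It can then dominate by a polynomial factor. Take $p=n^2$, $s\asymp n^{2/3}/\log n$, $k\asymp n^{1/4}$ and $c=n^{1/3}$. After division by $\sqrt k$, the three terms have orders $1$, $n^{-1/24}$ and $n^{1/12}$, and the minimum is attained by the $3/4$ power.

This exponent has a simple source. Suppose that $l$ loading vectors share one large coordinate and have small remainders, of squared length $\beta$, on disjoint supports. The leading eigenvector then has about $ls$ nonzero entries, and its tilt is undetectable if $\beta$ is a small multiple of $l\delta^2$. The construction also creates $l-1$ weak spikes of size $\beta$, which are undetectable if $\beta$ is at most a small multiple of $\delta$. The two constraints balance at $l\asymp1/\delta$. There are then about $k\delta$ groups, each with an eigenvalue uncertain by $c\delta$, for a total error of order $c\sqrt k\,\delta^{3/2}$.

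**Remark 3.1.** The weak spikes are essential. Suppose that the class and the search are both restricted to matrices for which every nonzero eigenvalue of $\Lambda\Lambda^{\mathrm T}$ is at least $\kappa$. Then Theorems 2.1 and 2.2 hold with $h=1$. For the lower bound, take $l=1$ in Step 3 of Section A.1. For the upper bound, the last term of (A.7) is absent.

### 3.2. Measurement error of fixed size

Let $a=1$ and $\tau\asymp1$. Since $c^2\sqrt h\,\delta^2\lesssim(c\delta)^2+(c\delta)^{3/2}\lesssim(c\delta)^2+c\delta$,

$$\rho_n\asymp\min\Big\{c\sqrt k,\ \ c\sqrt{\frac{ks\log p}n}+\frac{c^2k}{\sqrt n}+\frac{c^2\sqrt k\,s\log p}n\Big\}.$$

Here the usual rate $\sqrt{ks\log p/n}$ is multiplied only by $c$, compared with $c^{5/2}$ in (1.3). The factor $c^2$ falls on the parametric and second-order terms.

### 3.3. The number of replicates

Passing from $\tau=0$ to $\tau>0$ multiplies each of the three terms in (2.1) by a factor between $(1+\tau c)^{1/2}$ and $(1+\tau c)^2$. At $\tau=0$ their sum is $o(c)$. Hence the minimax rate has the same order as without measurement error if and only if $m\gtrsim\nu c$. The replicates are needed even when $\nu$ is known.

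## 4. Posterior contraction rates

The class in Theorem 5.1 of [11] is

$$\mathcal G(c)=\{\kappa I_p+\Lambda\Lambda^{\mathrm T}:\ \Lambda\in\mathcal L,\ 1/c\le\kappa\le c/2,\ \|\Lambda\|_2^2\le c/2\}.$$

It allows $\kappa\asymp c$, in which case the first term of (2.1) dominates. A simple prior then suffices. Choose the support of each column of $\Lambda$ uniformly among sets of size $s$, and draw the selected entries uniformly from $[-n,n]$. Draw $\kappa$, and $\nu$ if it is unknown, uniformly from $[1/n,n]$. All these choices are independent. We write $\Pi_n$ for a posterior distribution.

**Theorem 4.1.** *Fix $m$ and $\nu\ge0$. If $\nu$ is unknown, let $\nu>0$ and $m\ge2$. Assume (B1), $\log p\asymp\log n$, $4\le c\le n$ and $(1+\tau c)\sqrt k\,\delta\to0$. Put*

$$r_n=c\,(1+c\nu/m)\sqrt{ks\log p/n}.$$

*There are constants $L,L_0>0$ with the following properties.*

*(a) For the prior above, $\sup_{\Omega^\star\in\mathcal G(c)}\mathsf E_{\Omega^\star,\nu}\Pi_n(\|\Omega-\Omega^\star\|_F>Lr_n)\to0$.*

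*(b) For every prior, including a data-dependent one, and all large $n$,*

$$\sup_{\Omega^\star\in\mathcal G(c)}\mathsf E_{\Omega^\star,\nu}\Pi_n(\|\Omega-\Omega^\star\|_F\ge L_0r_n)\ge1/7.$$

This theorem does not need (B2). It shows that the optimal exponents in (1.3) are $1$ and $2$.

In particular, the error-free rate in Theorem 5.1 of [11] cannot hold with a constant free of $c$. The choice $k=1$, $s=2$, $p=\lfloor\sqrt n\rfloor$ and $c=n^{1/6}$ meets the assumptions there. The stated rate is $n^{-5/12}\sqrt{\log n}$, whereas part (b) gives the lower bound $n^{-1/3}\sqrt{\log n}$. The missing factor arises in passing from Rényi divergence to Frobenius distance, which can cost $\|\Omega^\star\|_2$ even when $\nu=0$.

Under measurement error, an error of order $c^{5/2}/\sqrt n$ can actually occur with the prior (5.1) of [11]. That prior has an inverse Gaussian $\kappa$ and a Poisson number of factors. Its loadings are independently $\mathsf N(0,\sigma_1^2)$ with probability $\eta$, and zero otherwise.

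**Theorem 4.2.** *Fix $m$ and a known $\nu>0$, and let $p\to\infty$ with $\log p\lesssim\log n$. Use the prior just described, with $\eta\asymp1/p$ and the other hyperparameters fixed. There is a constant $K\ge1$ such that, for $\Omega^\star=I_p+(c-1)e_1e_1^{\mathrm T}$ and any $c\ge n^{1/3}$,*

$$\mathsf E_{\Omega^\star,\nu}\Pi_n(\|\Omega\|_2>Kn^{1/3})\to0.$$

At $c=2Kn^{1/3}$, this posterior is at distance at least $Kn^{1/3}\asymp c^{5/2}/\sqrt n$ from the truth, while the estimator of Section 2.2 has error $O(n^{1/6})$. This value of $c$ lies beyond the growth condition (A2) of [11], so it does not contradict their result for $\nu>0$. The cause is overshrinkage by a Gaussian slab, known in the sequence model from Castillo and van der Vaart [4]. We do not determine whether a standard prior attains the full rate (2.1) when $a\ll c$.

## Appendix A: Proofs of the theorems

Throughout, $n$ is sufficiently large.

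### A.1. Proof of Theorem 2.1

Take $\nu$ to be known, so that the $\bar Y_i$ are sufficient. Multiplying the data by $\sqrt a$ reduces the problem to $a=1$. We set $\kappa=1$ and $b=1+\tau$, so that $b\delta\to0$. It suffices to prove a lower bound for each term of (2.1), truncated at $c$. Let $\varepsilon>0$ be a small constant depending only on $\zeta$.

The Kullback–Leibler (KL) divergence between samples with covariances $\Gamma$ and $\Gamma'$ is at most its symmetrized version,

$$\frac n2\operatorname{tr}\{(\Gamma-\Gamma')(\Gamma'^{-1}-\Gamma^{-1})\}=\frac n2\|\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}\|_F^2.\tag{A.1}$$

Put $s_0=s-1$ and $q=\lfloor p/(ks)\rfloor\ge p^{1-\zeta}/2$. Reserve the coordinate vectors $e_1,\dots,e_k$. From the other coordinates form $k$ disjoint groups, each consisting of $s_0$ cells of size $q$. Let $\mathcal V_j$ be the set of unit vectors having one entry $s_0^{-1/2}$ in each cell of group $j$, and no other nonzero entries.

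**Step 1: *The column space.*** Identify $\prod_j\mathcal V_j$ with words of length $ks_0$ on $q$ letters. A Hamming ball of radius $ks_0/2$ contains at most $(2\sqrt q)^{ks_0}$ words. There is therefore a code with distances at least $ks_0/2$ and with at least $(\sqrt q/2)^{ks_0}$ words. Its log-cardinality is $\gtrsim ks\log p$.

For a codeword $(v_1,\dots,v_k)$, put

$$u_j=\sqrt{1-t}\,e_j+\sqrt t\,v_j,\qquad R=\sum_ju_ju_j^{\mathrm T},\qquad\Omega=I+(c-1)R,$$

where $t=\varepsilon g(1)g(c)\delta^2/(c-1)^2\le2\varepsilon b^2\delta^2\le1$. If two codewords differ in $d_j$ cells of group $j$, then $u_j^{\mathrm T}u_j'=1-td_j/s_0$. Hence

$$tk\le\|R-R'\|_F^2=2\sum_j\{1-(u_j^{\mathrm T}u_j')^2\}\le4tk.$$

The matrix $\Gamma$ has eigenvalue $c^{-1}+\tau$ on the range of $R$ and $b$ on its complement. Thus (A.1) equals

$$\frac{n\|\Omega-\Omega'\|_F^2}{2g(1)g(c)}\le2\varepsilon ks\log p.$$

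Lemma B.1 gives a lower bound of order $\sqrt{g(1)g(c)k}\,\delta$. This step uses only (B1) and $b\delta\to0$.

**Step 2: *A known column space.*** For $B$ in the set of Lemma B.2, let $\Omega^{-1}$ be block diagonal with blocks $2c^{-1}I_k+tB$ and $I_{p-k}$, where now

$$t=\min\{c^{-1},\ \varepsilon(c^{-1}+\tau)\sqrt{k/n}\}.$$

The first block of $\Omega$ has eigenvalues in $[c/3,c]$. Since $k\le s$, we have $\Omega\in\mathcal F(1,c)$. Distinct members are at distance at least $(c/3)^2t\|B-B'\|_F\gtrsim c^2t\sqrt k$, and (A.1) is at most $2\varepsilon^2k^2$. Lemma B.1 gives a lower bound of order $\sqrt k\min\{c,g(c)\sqrt{k/n}\}$.

**Step 3: *Factors sharing a coordinate.*** Define

$$l=\max\Big\{1,\min\Big(k,\Big\lfloor\frac1{(1+\tau c)\delta}\Big\rfloor\Big)\Big\},\qquad\beta=\varepsilon\min\{1,\ b(1+\tau c)l\delta^2\}.$$

Then $l\ge h/3$. Form $r=\lfloor k/l\rfloor$ disjoint blocks, each containing one reserved coordinate and $l$ groups. Consider one block, with reserved vector $e$ and groups numbered $1,\dots,l$.

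Under the null hypothesis, its precision matrix is

$$\Omega_0=I+\{c/(1+\beta)-1\}ee^{\mathrm T}.$$

Under the alternative, draw $v_j$ independently and uniformly from $\mathcal V_j$, and use the $s$-sparse loading vectors

$$\sqrt{(c-1-\beta)/l}\;e+\sqrt\beta\,v_j,\qquad j=1,\dots,l.$$

Put $\bar v=l^{-1/2}\sum_jv_j$, $w=\sqrt{c-1-\beta}\,e+\sqrt\beta\,\bar v$ and $R_v=\sum_jv_jv_j^{\mathrm T}-\bar v\bar v^{\mathrm T}$. Then $R_v$ is a projection, $R_vw=0$ and $\|w\|^2=c-1$. The precision matrix and its inverse are

$$\Omega_v=I+ww^{\mathrm T}+\beta R_v,\qquad\Omega_v^{-1}=I-\frac{ww^{\mathrm T}}c-\frac\beta{1+\beta}R_v.$$

In particular,

$$\|\Omega_v\|_2-\|\Omega_0\|_2=\frac{c\beta}{1+\beta}\ge\frac{c\beta}2.\tag{A.2}$$

Both hypotheses give the reserved coordinate of $\bar Y_i$ the variance $(1+\beta)/c+\tau$. With $U_v=[e,v_1,\dots,v_l]$ and $u=l^{-1/2}(1,\dots,1)^{\mathrm T}$, we obtain

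$$\Gamma_0^{-1/2}(\Gamma_0-\Gamma_v)\Gamma_0^{-1/2}=U_vAU_v^{\mathrm T},\qquad A=\begin{pmatrix}0&xu^{\mathrm T}\\xu&B\end{pmatrix},$$

where

$$x^2=\frac{(c-1-\beta)\beta}{cb(1+\beta+\tau c)}\le\varepsilon l\delta^2,\qquad B=\frac\beta b\Big\{\frac{uu^{\mathrm T}}c+\frac{I_l-uu^{\mathrm T}}{1+\beta}\Big\}.$$

If $l=1$, then $\|B\|_2=\beta/(bc)\le\varepsilon b\delta^2\le\varepsilon\delta$. If $l>1$, then $(1+\tau c)l\delta\le1$, so $\|B\|_2\le\beta/b\le\varepsilon\delta$. By (B3), $\|A\|_2\to0$.

Let $v'$ be an independent copy of $v$. Then $U_v^{\mathrm T}U_{v'}=C=\operatorname{diag}(1,D)$, where $D=\operatorname{diag}(v_j^{\mathrm T}v_j')$ has entries in $[0,1]$. Gaussian integration shows that the chi-square divergence of the mixture from the null, for all $n$ observations, satisfies

$$1+\chi^2=\mathsf E\det(I-U_vAU_v^{\mathrm T}U_{v'}AU_{v'}^{\mathrm T})^{-n/2}=\mathsf E\{\det(I+AC)\det(I-AC)\}^{-n/2}.$$

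Taking the Schur complement of the first entry gives

$$\det(I\pm AC)=\det(I_l+E_\pm),\qquad E_\pm=(\pm B-x^2uu^{\mathrm T})D.$$

For $\|E\|_2\le1/2$, the logarithmic series gives $\log\det(I+E)\ge\operatorname{tr}E-\|E\|_F^2$. The terms $\pm\operatorname{tr}(BD)$ cancel. Since $\|D\|_F^2\le\operatorname{tr}D$,

$$-\log\{\det(I+AC)\det(I-AC)\}\le\Big(\frac{2x^2}l+4\|B\|_2^2+\frac{4x^4}l\Big)\operatorname{tr}D\le10\varepsilon\delta^2\operatorname{tr}D.$$

The variable $J=s_0\operatorname{tr}D$ has the $\mathsf{Bin}(ls_0,1/q)$ distribution. Using $s\le2s_0$, and taking $10\varepsilon<1-2\zeta$, we get

$$1+\chi^2\le\mathsf E\,p^{10\varepsilon J}\le\exp(ks\,p^{10\varepsilon}/q)\le\exp(2p^{2\zeta-1+10\varepsilon})\to1.$$

Now choose the null or the alternative by an independent fair coin in each block, and use the identity on the remaining coordinates. At most $rl\le k$ columns are used, so $\Omega\in\mathcal F(1,c)$. The blocks are independent and $\chi^2\to0$, so any guess of a given coin is wrong with probability at least $1/4$. The number of wrong guesses is at most $r$ and has mean at least $r/4$. It is therefore at least $r/8$ with probability at least $1/7$.

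Given $\widehat\Omega$, guess each coin according to whether the spectral norm of its block is closer to $c$ or to $c/(1+\beta)$. By (A.2), a wrong guess forces an error of at least $c\beta/4$ in that block. With probability at least $1/7$, therefore,

$$\|\widehat\Omega-\Omega\|_F\gtrsim c\beta\sqrt{k/l}\gtrsim\sqrt k\min\{c,\ b\,g(c)\sqrt h\,\delta^2\}.$$

For the last inequality when $l>1$, note that $b(1+\tau c)l\delta^2\le b\delta\le1$. ∎

### A.2. Proof of Theorem 2.2

By Lemma B.3, we may choose $M$ so that the true $\theta=(\kappa,\Lambda,\tau)$ is acceptable with probability at least $1-\alpha$. We work on this event. Let $\theta'$ be any acceptable candidate, and mark its associated quantities by primes. Implied constants depend only on $M$.

**Step 1: *The scalar parameters.*** Condition (C1) gives $|\tau'-\tau|\lesssim\tau/\sqrt{np}$. Let $V$ be the column space of $[\Lambda,\Lambda']$. It has dimension at most $2k$ and is invariant under $\Gamma$ and $\Gamma'$. On $V^\perp$, these matrices act as the scalars $\sigma=\kappa^{-1}+\tau$ and $\sigma'=\kappa'^{-1}+\tau'$.

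By (C1) and (C4), the average eigenvalue of the compression of $S$ to $V^\perp$ equals both $\sigma(1+z)$ and $\sigma'(1+z')$, where

$$|z|+|z'|\lesssim\frac{\sqrt{p/n}+k\delta}p\lesssim\frac\delta{\sqrt p}.$$

It follows that $|\sigma-\sigma'|+|\kappa^{-1}-\kappa'^{-1}|\lesssim\sigma\delta/\sqrt p$. Since $\kappa\sigma\delta=(1+\tau\kappa)\delta\to0$ and $\kappa^2\sigma=g(\kappa)$,

$$\kappa'\asymp\kappa,\qquad\sqrt p\,|\kappa'-\kappa|\lesssim g(\kappa)\delta.\tag{A.3}$$

In particular, the infimum defining the estimator is positive. From now on, let $\theta'$ be the selected candidate, so that $\|\Omega'\|_2\le2c$. Then

$$\|\Omega'-\Omega\|_F\le\sqrt p\,|\kappa'-\kappa|+3c\sqrt k\lesssim c\sqrt k,$$

which is the first bound in (2.1). Also, (A.3) controls the error on $V^\perp$ by the first term of the sum in (2.1). In the rest of the proof, all matrices are compressed to $V$.

**Step 2: *The part of $\Lambda'$ outside the true column space.*** Write $G$ and $G'$ for the compressed residuals. We have

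$$S=\Gamma^{1/2}(I+G)\Gamma^{1/2}=\Gamma'^{1/2}(I+G')\Gamma'^{1/2},$$

and $\|G\|_F,\|G'\|_F\le M\sqrt k\,\delta\le1/2$. Consequently $\Gamma/3\preceq\Gamma'\preceq3\Gamma$, and

$$\Gamma-\Gamma'=\Gamma'^{1/2}G'\Gamma'^{1/2}-\Gamma^{1/2}G\Gamma^{1/2}.\tag{A.4}$$

Thus $N=\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}$ satisfies $\|N\|_F^2\lesssim k\delta^2$.

Let $P=P_\Lambda$, $Q=I-P$ and $\Theta'=\Lambda'\Lambda'^{\mathrm T}$. Take an orthonormal eigenbasis $(u_j)$ of $\Theta'$ on $V$, with eigenvalues $\mu_j$. Put $q_j=\|Qu_j\|$ and $t_j=(\kappa'+\mu_j)^{-1}+\tau'$. Because $Q\Gamma=\sigma Q$ and $\Gamma'u_j=t_ju_j$,

$$\sum_j\frac{(\sigma-t_j)^2}{\sigma t_j}\,q_j^2=\|QN\|_F^2\lesssim k\delta^2.$$

Moreover,

$$\frac{\mu_j^2}{g(\kappa)g(\kappa'+\mu_j)}\asymp\frac{(\sigma'-t_j)^2}{\sigma't_j}\lesssim\frac{(\sigma-t_j)^2}{\sigma t_j}+\delta^2.$$

For the last inequality, use $0\le\sigma'-t_j\le4(\sigma-t_j)$ when $t_j\le\sigma/2$, and $|\sigma'-\sigma|\lesssim\sigma\delta$ otherwise. Combining the two displays,

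$$\sum_j\frac{\mu_j^2q_j^2}{g(\kappa'+\mu_j)}\lesssim g(\kappa)k\delta^2.\tag{A.5}$$

Since $\kappa'+\mu_j\le2c$, this gives

$$\|Q\Theta'\|_F^2=\sum_j\mu_j^2q_j^2\lesssim g(\kappa)g(c)k\delta^2.\tag{A.6}$$

Next consider $\|Q\Lambda'\|_F^2=\sum_j\mu_jq_j^2$. For $\mu_j\ge\kappa'$, use $g(\kappa'+\mu_j)\lesssim\mu_j(1+\tau c)$ in (A.5). Over the remaining indices, (A.5) gives $\sum\mu_j^2q_j^2\lesssim g(\kappa)^2k\delta^2$, and we apply the Cauchy–Schwarz inequality with $\sum q_j^2\le2k$. The two contributions give

$$\|Q\Lambda'\|_F^2\lesssim g(\kappa)k(1+\tau c)\delta^2+g(\kappa)k\delta.\tag{A.7}$$

**Step 3: *Inversion.*** We use the identity

$$\Omega'-\Omega=\Omega(\Gamma-\Gamma')\Omega'+(\tau'-\tau)\Omega\Omega'.$$

The last term has Frobenius norm $\lesssim\tau c^2\sqrt{k/(np)}\le g(c)k/\sqrt n$. By (A.4), the first is a difference of two matrices, one of which is

$$T=HG\,\Gamma^{1/2}\Omega',\qquad H=\Omega\Gamma^{1/2}.$$

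The other is the transpose of the same expression with $\theta$ and $\theta'$ exchanged. Both candidates are acceptable, have comparable scalar parameters and have norm at most $2c$. Step 2 therefore applies with their roles exchanged, and it suffices to bound $T$.

Since $H^2=\Omega+\tau\Omega^2$ and $\Gamma\preceq3\Gamma'$,

$$\|H\|_2+\|\Gamma^{1/2}\Omega'\|_2\lesssim\sqrt{g(c)},\qquad HQ=\sqrt{g(\kappa)}\,Q,\qquad Q\Gamma^{1/2}\Omega'=\sqrt\sigma(\kappa'Q+Q\Theta').$$

Decompose $G=QG+PGP+PGQ$. Conditions (C2) and (C4), together with $\kappa'\sqrt\sigma\asymp\sqrt{g(\kappa)}$, yield

$$\|T\|_F\lesssim\sqrt{g(\kappa)g(c)k}\,\delta+\frac{g(c)k}{\sqrt n}+\sqrt{\sigma g(c)}\,\|PGQ\Theta'\|_F.\tag{A.8}$$

We bound the last norm in two ways. First, (C4) and (A.6) give

$$\|PGQ\Theta'\|_F^2\lesssim g(\kappa)g(c)k^2\delta^4.$$

Second, if $v$ is a column of $\Lambda'$, then $Qv$ lies in the column space of $[\Lambda,v]$. Hence (C3) gives $\|PGQv\|\le M\delta\|Qv\|$. Summing the squares over the columns, and using $\|\Lambda'\|_2^2\le2c$ and (A.7),

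$$\|PGQ\Theta'\|_F^2\lesssim c\delta^2\|Q\Lambda'\|_F^2\lesssim g(\kappa)g(c)k\delta^4\Big\{1+\frac1{(1+\tau c)\delta}\Big\}.$$

The smaller of the two bounds is $g(\kappa)g(c)kh\delta^4$. Since $\sigma g(\kappa)=(1+\tau\kappa)^2$, the last term of (A.8) is $\lesssim(1+\tau\kappa)g(c)\sqrt{kh}\,\delta^2$. The theorem follows from $\kappa\le a$. ∎

### A.3. Proof of Theorem 4.1

For (b), apply Step 1 of Section A.1 with $(a,c)$ replaced by $(c/16,c/2)$. Its matrices have $\kappa=c/16\ge1/c$ and belong to $\mathcal G(c)$. The resulting bound has order $r_n$. It applies to a posterior draw, which is a randomized estimator.

For (a), put $\epsilon_n=\sqrt k\,\delta$, so that $\epsilon_n\to0$ and $n\epsilon_n^2\asymp ks\log n\to\infty$. We use Theorem 2.1 of [7], whose proof allows the truth to vary with $n$. It gives Hellinger contraction at rate $\epsilon_n$ under two conditions:

- The Hellinger $\epsilon_n$-entropy of the prior's support is $O(n\epsilon_n^2)$.
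- The set on which the first two moments of the log-likelihood ratio are at most $\epsilon_n^2$ has prior mass at least $e^{-O(n\epsilon_n^2)}$.

Consider the covariance of $(Y_{i1},\dots,Y_{im})$, or that of $\bar Y_i$ if $\nu$ is known. On the prior's support, its smallest eigenvalue is at least $n^{-C}$ for a constant $C$. For each of at most $p^{ks}$ support patterns, it is an $n^C$-Lipschitz function of at most $ks+2$ parameters in $[-n,n]$. For a sufficiently large constant $C'$, parameters within $n^{-C'}$ of each other therefore give squared Hellinger distance, and both moments, at most $1/n$. A grid of this mesh verifies the first condition. A box of this width at the truth verifies the second, uniformly over $\mathcal G(c)$.

Now write $(\Omega,\tau)$ for the truth, and let $(\Omega',\tau')$ be within Hellinger distance $O(\epsilon_n)$ of it. The Hellinger affinity of two centered normal laws is $\prod_j\{2\sqrt{\lambda_j}/(1+\lambda_j)\}^{1/2}$, where the $\lambda_j$ are the relative eigenvalues of their covariances. A distance $O(\epsilon_n)=o(1)$ thus forces $\sum_j(\lambda_j-1)^2\lesssim\epsilon_n^2$. Apply this to $\bar Y_i$ and, when $\nu$ is unknown, to $Y_{i1}-Y_{i2}$. We obtain

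$$\|\Gamma^{-1/2}(\Gamma'-\Gamma)\Gamma^{-1/2}\|_F\lesssim\epsilon_n,\qquad\sqrt p\,|\tau'-\tau|\lesssim\tau\epsilon_n.$$

Since $\|\Omega\Gamma\|_2\le1+\tau c$, the matrix $E=\Omega^{1/2}(\Omega'^{-1}-\Omega^{-1})\Omega^{1/2}$ satisfies $\|E\|_F\lesssim(1+\tau c)\epsilon_n\to0$. Therefore

$$\|\Omega'-\Omega\|_F=\|\Omega^{1/2}\{(I+E)^{-1}-I\}\Omega^{1/2}\|_F\le2c\|E\|_F\lesssim r_n.\qquad∎$$

### A.4. Proof of Theorem 4.2

Put $t=n^{1/3}$. Let $\mathcal A$ be the event that there is one factor, that $\Lambda=\lambda e_1$ with $\sqrt t\le\lambda\le\sqrt t+1$, and that $1\le\kappa\le1+(np)^{-1/2}$. Its prior mass is at least $e^{-Ct}$.

On $\mathcal A$, both $\Gamma$ and $\Gamma^\star$ have spectrum in $[\tau,1+\tau]$, and $\|\Gamma-\Gamma^\star\|_F^2\le t^{-2}+n^{-1}$. The first two moments of the log-likelihood ratio for one observation are therefore at most $\epsilon^2=C_1t/n$, uniformly in $c\ge t$. By Lemma 8.1 of [7], the integrated likelihood ratio is at least $\Pi(\mathcal A)e^{-2n\epsilon^2}\ge e^{-C_2t}$, with probability at least $1-1/(n\epsilon^2)$.

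For a small constant $u>0$, each loading satisfies $\mathsf Ee^{u\Lambda_{ij}^2}\le e^\eta$, and $\mathsf Ee^{u\kappa}<\infty$. The number of factors is Poisson, $p\eta=O(1)$, and $\|\Omega\|_2\le\kappa+\|\Lambda\|_F^2$. Hence the prior mean of $e^{u\|\Omega\|_2}$ is bounded, and $\Pi(\|\Omega\|_2>Kt)\lesssim e^{-uKt}$. By Fubini's theorem, the expected posterior mass of this set is $O(t^{-1}+e^{(C_2-uK)t})$. Take $K>\max(1,C_2/u)$. ∎

## Appendix B: Auxiliary lemmas

The first lemma is a special case of Theorem 2.5 in Tsybakov [12].

**Lemma B.1.** *Suppose that $N+1\ge3$ parameters have pairwise distances at least $2d$, and that the KL divergences between their sampling laws are at most $(\log N)/16$. Then every estimator, randomized or not, has error at least $d$ with probability at least $1/5$ under one of them.*

**Lemma B.2.** *For every $k\ge1$, there is a set of $N+1\ge3$ symmetric $k\times k$ matrices with spectral norms at most $1$, pairwise Frobenius distances $\gtrsim\sqrt k$, and $\log N\gtrsim k^2$.*

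*Proof.* For bounded $k$, use $\{0,\pm I_k\}$. Otherwise put $d=k(k+1)/2$. At least half of all symmetric sign matrices have spectral norm at most $C\sqrt k$, for an absolute constant $C$ [13, Corollary 4.4.8]. By Hoeffding's inequality, a Hamming ball of radius $d/4$ in the $d$ free entries contains at most a fraction $e^{-d/8}$ of all such matrices. A maximal packing of that half thus has at least $e^{d/8}/2$ members. Divide them by $C\sqrt k$. ∎

**Lemma B.3.** *Under the assumptions of Theorem 2.2, there is an absolute constant $C$ such that, for $M\ge C$, the true parameter is acceptable with probability at least $1-C/M^2-o(1)$, uniformly over $\mathcal F(a,c)$.*

*Proof.* At the truth, $G=n^{-1}\sum_i\xi_i\xi_i^{\mathrm T}-I_p$ with independent standard normal vectors $\xi_i$. Conditions (C1) and (C2) follow from Markov's inequality and

$$\mathsf E(\hat\tau-\tau)^2\le\frac{2\tau^2}{np},\qquad\mathsf E(\operatorname{tr}G)^2=\frac{2p}n,\qquad\mathsf E\|G[\Lambda]\|_F^2\le\frac{k(k+1)}n.$$

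For (C3), fix a support of size $s$. Its coordinate vectors and the columns of $\Lambda$ span a space of dimension $d\le2s$. The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [6, Theorem II.13]. Take $t^2=4s\log p$ and a union bound over at most $p^s$ supports.

For (C4), the columns of $[\Lambda,\Lambda']$ may be nearly dependent, so we count sign patterns instead of discretizing the loadings. We have

$$\sup_{\Lambda'\in\mathcal L}\|G[\Lambda,\Lambda']\|_F=\sup_{B\in\mathcal B}\operatorname{tr}(GB),$$

where $\mathcal B$ consists of the matrices $B=[\Lambda,\Lambda']W[\Lambda,\Lambda']^{\mathrm T}$ with $\Lambda'\in\mathcal L$, $W$ symmetric and $\|B\|_F\le1$. For a fixed support pattern of $\Lambda'$, the entries of $B$ are polynomials of degree at most three in $d=ks+k(2k+1)\le4ks$ variables.

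Warren's theorem [15], in the form given in [8], states that $J\ge d$ real polynomials of degree at most three in $d$ variables take at most $(24eJ/d)^d$ sign patterns in $\{-1,0,1\}^J$. Apply it to the at most $3p^4$ polynomials $B_{ij}-z/p^2$, where $z$ is an integer with $|z|\le p^2$. Two members of $\mathcal B$ with the same signs differ by at most $1/p$ in Frobenius norm. Choosing one representative for each support pattern and sign pattern gives a $1/p$-net of $\mathcal B$ of size $e^{O(ks\log p)}$.

For each fixed $B\in\mathcal B$, Bernstein's inequality for weighted chi-square variables gives

$$\mathsf P\{|\operatorname{tr}(GB)|>2\sqrt{x/n}+2x/n\}\le2e^{-x}.$$

Take $x$ to be a large multiple of $ks\log p=nk\delta^2$. By (B3), the maximum over the net is $O(\sqrt k\,\delta)$ with probability $1-o(1)$. Passing from the net to $\mathcal B$ adds at most $\|G\|_F/p$, whose second moment is at most $2/n$. Markov's inequality completes the proof. ∎
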